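# Active Learning with Precedence and Travel Costs: One Logarithm Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian active learning, one of $n$ hypotheses has to be identified by adaptively chosen tests. When tests have prerequisites, or must be reached by travelling, the known algorithms solve a covering problem in each of $\log n$ phases. For outforest precedence and for travel, that covering problem costs a logarithm of its own, and the best known approximation ratio is $O(\log^2 n)$.

We show that the two losses need not multiply. Under the uniform prior, we give an $O(\log n)$-approximation for the average cost with arbitrary test costs and any series-parallel precedence. This class contains all outforests and inforests. For travel in an arbitrary directed graph, and for Adaptive TSP, we obtain $O(\log n\log\log n)$. In both learning models the exponent of $\log n$ is optimal under a standard assumption. The bounds extend to arbitrary priors and to the worst case if a small constant error probability is allowed.

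The main tool is a rounding of the Group Steiner linear program on trees. A fractional solution that covers a constant fraction of the hypotheses can be turned into a constant amount of information at a constant factor of its cost.

**Keywords:** Bayesian active learning, Precedence constraints, Decision trees, Group Steiner Tree, Adaptive TSP, Approximation algorithms

## 1. Introduction

Let $\mathcal H$ be a set of $n\ge2$ *hypotheses* with a positive prior $p$, and let $\mathcal T$ be a set of $m$ *tests*. A test is a partition of $\mathcal H$, and its *reply* is the part containing the unknown target. Every two hypotheses are separated by some test. A *decision tree* chooses tests adaptively until the target is known. We study two ways of paying for tests.

In the *precedence model*, tests have positive costs and are partially ordered, and a test becomes available once all its predecessors have been performed. Minimizing the expected total cost is the problem PCACAL, and minimizing the maximum is PCWCAL. An order is *series-parallel* if it is built from single tests by two operations: disjoint union, and placing one order entirely before another.

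In the *travel model*, the tests are the vertices, other than a root, of a strongly connected directed graph with positive arc lengths. The learner walks from the root, performs the tests it visits, and finally returns. Minimizing the expected length is the *Isolation* problem, introduced for symmetric metrics by Gupta et al. (2017). It underlies their *Adaptive TSP*. There each hypothesis is a set of demand vertices, a visit reveals whether a vertex has demand, and all demands must be visited.

Without precedence or travel, the average cost can be approximated within $O(\log n)$ (Kosaraju et al., 1999; Gupta et al., 2017). The precedence model appears in Anonymous (2026) and Szyfelbein and Dereniowski (2026), building on the covering problem of McClintock et al. (2017). Under the uniform prior, these works obtain $O(\log n)$ for inforests and $O(\log^2n)$ for outforests. They show that the second logarithm is necessary for outforests in the worst case, and leave the average case open. For general orders they give conditional polynomial hardness.

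For Isolation, Gupta et al. (2017) obtained $O(\log^2m\log n)$, and Navidi et al. (2020) treated a more general problem. Extending work of Hajiaghayi and Yun (2026), Belgi and Nutov (2026) recently improved the ratio to $O(\log^2n)$. This is nearly optimal for arbitrary priors. We know of no better earlier bound for the uniform prior.

### 1.1. Our contribution

Write $\mathrm{OPT}_A$ and $\mathrm{OPT}_W$ for the optimal average and worst-case costs of error-free identification, and put $\rho=\max_h p(h)/\min_h p(h)$.

**Theorem 1** *PCACAL with series-parallel precedence has an $O(\log n+\log^2\rho)$-approximation algorithm with expected polynomial running time. For the uniform prior the ratio is $O(\log n)$.*

**Theorem 2** *Isolation in directed graphs and Adaptive TSP have deterministic polynomial-time approximation algorithms with ratio $O((\log n+\log^2\rho)\log\log n)$. For the uniform prior the ratio is $O(\log n\log\log n)$.*

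For skewed priors and for the worst case, the second logarithm is needed only to make the error probability very small.

**Theorem 3** *Let the precedence be series-parallel and let $0<\varepsilon\le1/4$. In expected polynomial time one can construct:*

*(a) for any prior, a decision tree with error probability at most $\varepsilon$ and expected cost $O(\log n\log(1/\varepsilon))\cdot\mathrm{OPT}_A$;*

*(b) a randomized strategy that errs with probability at most $\varepsilon$ on every target and always costs $O(\log n\log(1/\varepsilon))\cdot\mathrm{OPT}_W$.*

*Both statements hold in the travel model with an additional factor $O(\log\log n)$.*

### 1.2. Our results and techniques

| model | previous ratio | this paper | hardness |
|---|---|---|---|
| outforest | $O(\log^2n)$ | $O(\log n)$ | $\log^{1-\delta}n$ |
| series-parallel | not studied separately | $O(\log n)$ | $\log^{1-\delta}n$ |
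| travel | $O(\log^2n)$ | $O(\log n\log\log n)$ | $\log^{1-\delta}n$ |

Table 1: Average cost under the uniform prior. The hardness holds for every $\delta>0$ and follows from Szyfelbein (2026); see Section 6.

Earlier reductions credit each covering phase with a constant-factor decrease in the number of hypotheses. However, a covering problem loses a factor $\log k$ only when about $k$ tests are needed. Those tests cut the hypotheses into pieces of mass about $1/k$, and so reveal about $\log k$ bits. We therefore charge cost to information, of which there are at most $\log n$ bits in total. Maximizing information gain is a classical rule (see Chen et al., 2015). Our point is that it absorbs the approximation loss of the covering problem.

Section 3 combines this idea with the orienteering algorithm of Belgi and Nutov. It loses $\log\log n$ because it must choose one scale $k$. Section 5 handles all scales at once on trees, using the linear program of Garg et al. (2000) with a new rounding. Mixing exclusive and independent random choices is familiar from Grandoni et al. (2019), and the second-moment estimate is in the style of Lyons (1992). The new steps are a transformation that bounds the number of independent choices by a local measure of information, and a proof that the covered hypotheses are spread over many cells.

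## 2. Preliminaries

Logarithms are binary, and logarithmic factors in asymptotic bounds are at least one.

A *batch* is a precedence-closed set of tests in the first model, and a closed walk through the root in the second. Its cost is $c(Y)$, and we identify it with its set of tests. In both models, the tests that a decision tree $D$ performs on a target $h$ form a batch of cost at most $\mathrm{COST}(D,h)$. Conversely, batches can be performed one after another for at most the sum of their costs.

Let $q$ be a distribution on $\mathcal H$. We ignore hypotheses outside its support. The *cells* of a set $Y$ of tests are the classes of hypotheses that agree on all of $Y$. The *information* of $Y$ is
$$I_q(Y)=\sum_{\text{cells }C}q(C)\log\frac1{q(C)}.$$
This is the joint entropy of the replies, so it is monotone and submodular in $Y$.

For each test, fix a reply of largest $q$-mass and call it *standard*. A test *covers* $h$ if its reply on $h$ is not standard. A set of tests covers $h$ if one of its members does. A nonstandard reply has mass at most $1/2$, and hence so does every cell of covered hypotheses. Therefore
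$$I_q(Y)\ge q(\{h: Y\text{ covers }h\}).\tag{1}$$

The next lemma is a version of the heavy-path argument in Gupta et al. (2017) and Anonymous (2026).

**Lemma 4** *Let $D$ be an error-free decision tree, and let $G$ be a nonempty set of hypotheses on which $D$ costs at most $B$. Some batch of cost at most $B$ covers all but at most one member of $G$.*

**Proof** Choose $g\in G$ whose run of $D$ begins with the largest number of consecutive standard replies. Let $Y$ be the batch of this run. For $h\in G\setminus\{g\}$, the runs on $g$ and $h$ agree until a test $t$ separates them. All tests up to and including $t$ belong to $Y$. If $h$ gave the standard reply to all of them, it would contradict the choice of $g$. ■

**Definition 5 (Selector)** *Suppose $\max_hq(h)\le1/2$. Let $\beta(q)$ be the least cost of a batch that covers mass at least $1/4$; such a batch exists by Lemma 4. An $\alpha$-selector is an algorithm that, given $q$, returns a batch $Y$ with $I_q(Y)>0$ and*
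$$c(Y)\le\alpha\cdot\beta(q)\cdot I_q(Y).$$

## 3. A warm up: Travel costs

We use the following result. A quasi-polynomial predecessor is due to Chekuri and Pál (2005).

**Theorem 6 (Belgi and Nutov, 2026, Theorem 3(i))** *Suppose we are given a directed graph with nonnegative lengths, a root, a budget $B$, an integer $s\ge2$, and a value oracle for a monotone submodular function $f$ on the vertices with $f(\emptyset)=0$. A deterministic polynomial-time algorithm finds a closed walk through the root of length at most $B$ and value at least $f(X)/O(\log s)$. This holds for every set $X$ of at most $s$ vertices lying on one such walk.*

**Lemma 7** *The travel model has a deterministic polynomial-time $O(\log\log n)$-selector.*

**Proof** Take a batch that attains $\beta(q)$. Order its tests greedily by newly covered mass, omitting those that cover nothing new. The masses $\mu_1\ge\mu_2\ge\dots\ge\mu_k$ satisfy $k\le n$, $\sum_i\mu_i\ge1/4$ and $\mu_i\le\min(1/2,1/i)$.

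Let $X_s$ consist of the first $\min(s,k)$ tests. Their replies determine which of them, if any, is the first to cover the target. Hence
$$I_q(X_s)\ge\sum_{i\le \min(s,k)}\mu_i\log(1/\mu_i)\ge\sum_{i\le \min(s,k)}\mu_i\max(1,\log i).$$

Put $J=\lceil\log\log n\rceil$ and $s_j=2^{2^j}$ for $0\le j\le J$. One of the index ranges $[1,s_0],(s_0,s_1],\dots,(s_{J-1},s_J]$ carries mass at least $1/(4(J+1))$. For the corresponding $j$,
$$I_q(X_{s_j})\ge\frac{\log s_j}{8(J+1)}.$$

Apply Theorem 6 with $f=I_q$ and $s=s_j$. For every $B\ge\beta(q)$ it returns a walk with information at least $\kappa_0/(J+1)$, where $\kappa_0>0$ is an absolute constant. Starting from the least arc length, we double $B$ and try every $j$ until this much information is obtained. The resulting walk costs at most $2\beta(q)$.

To make the oracle rational, round $I_q(X)$ to the nearest multiple of a small $\eta>0$ and add $\eta|X|(2m-|X|)$. The added term restores monotonicity and submodularity. Values change by at most $2\eta m^2$, which is negligible for a suitable inverse-polynomial $\eta$. ■

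## 4. Active Learning via Information

### 4.1. Average Case

For $V\subseteq\mathcal H$, let $p_V$ be the prior conditioned on $V$. A hypothesis $g$ with $p_V(g)>1/2$ is the *leader* of $V$, and the other members of $V$ are its *rivals*. Algorithm 1 has a parameter $\varepsilon\in[0,1/4]$, and $\varepsilon=0$ gives exact identification.

```
Algorithm 1: Learning with a selector
procedure LEARN(V)
    if some g in V has p_V(g) ≥ 1 − ε then return the leaf g
    if V has a leader g then
        q ← mass 1/2 on g, and mass 1/2 on the rivals in proportion to p
    else
        q ← p_V
    Y ← the batch returned by the selector on q
    perform Y, and continue with LEARN(C) for the observed cell C ⊆ V
```

A call that performs a batch is a *round*. Every round splits $V$, so building the whole tree takes fewer than $n$ selector calls. The stopping rule bounds the error probability by $\varepsilon$.

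Fix the tree that was built and draw the target from $p$. Let $I_t$ be the value $I_q(Y)$ in round $t$.

**Lemma 8** *Conditioned on reaching any given round, the expected sum of $I_t$ over this and all later rounds is at most*
$$\Gamma=\log n+2+4\log\big(\min\{n,\rho+1\}\big)\cdot\big(1+\ln\min\{\rho,1/\varepsilon\}\big).$$

**Proof** In a round without a leader, $I_t$ is the expected decrease in the entropy of $p_V$. In the other rounds this entropy does not increase in expectation. Rounds without a leader therefore contribute at most $\log n$.

Divide the remaining rounds into maximal *runs* with the same leader. A leader remains the leader for as long as it is consistent with the replies. When a run starts, its leader is the target with probability greater than $1/2$, and in that case no other run follows. The expected number of runs is thus at most two.

Consider a run with leader $g$ that starts with $k$ hypotheses. The rivals have total prior mass less than $p(g)$, so $2\le k\le\min\{n,\rho+1\}$. For any target, the run is a prefix of the run for target $g$, so it suffices to bound the latter. It has fewer than $k$ rounds.

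Suppose a round separates a fraction $\varphi$ of the rivals' mass from $g$, and put $x=\varphi/2$. The cell of $g$ has $q$-mass $1-x$, and there are fewer than $k$ other cells. Hence
$$I_t\le x\log e+x\log\frac kx= x\log e+2x\log k+x\log\frac1{kx}\le2\varphi\log k+\frac1k.$$

The prior mass of the rivals starts below $p(g)$. Before the last round it is still at least $\max\{\min_hp(h),\ \varepsilon p(g)\}$. Using $\varphi\le\ln\frac1{1-\varphi}$ for all rounds but the last, we get
$$\sum\varphi\le1+\ln\min\{\rho,1/\varepsilon\}.$$
Each run therefore contributes at most $1+2\log k\cdot(1+\ln\min\{\rho,1/\varepsilon\})$. ■

**Theorem 9** *With an $\alpha$-selector, the expected total cost of the batches in Algorithm 1 is at most $4\alpha\Gamma\cdot\mathrm{OPT}_A$.*

**Proof** Let $D^*$ be an optimal error-free tree and put $E_B=\{h:\mathrm{COST}(D^*,h)>B\}$. Let $\tau(V)$ be the least $B\ge0$ with $p_V(E_B)\le1/4$.

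We first show that $\beta(q)\le\tau(V)$ in every round.

- If there is no leader, apply Lemma 4 to $V\setminus E_{\tau(V)}$. The resulting batch covers mass at least $3/4-1/2$.
- If $g$ is the leader, then $g\notin E_{\tau(V)}$. The batch that $D^*$ performs on $g$ separates $g$ from every rival. It therefore covers $g$ or covers all rivals, and either has $q$-mass $1/2$.

Next fix $B$, and let $V_t$ be the set $V$ in round $t$. The sets at which $\tau(V_t)>B$ holds for the first time are pairwise disjoint. Each has more than a quarter of its mass in $E_B$. Thus
$$\Pr[\exists t:\tau(V_t)>B]\le4p(E_B).$$

Applying Lemma 8 at the first such round gives
$$\mathbb E\sum_tc(Y_t)\le\alpha\int_0^\infty\mathbb E\sum_t\mathbf 1[\tau(V_t)>B]\,I_t\;dB\le4\alpha\Gamma\int_0^\infty p(E_B)\,dB=4\alpha\Gamma\cdot\mathrm{OPT}_A.\qquad■$$

For $\varepsilon=0$ we have $\Gamma=O(\log n+\log^2\rho)$. For $\varepsilon>0$ and any prior we have $\Gamma=O(\log n\log(1/\varepsilon))$.

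**Proof of Theorem 2** The claim for Isolation follows from Lemma 7 and Theorem 9. For Adaptive TSP we use the reduction of Gupta et al. (2017). Two different demand sets cannot produce the same run of a feasible strategy, because that run visits both sets in full. The optimum of Isolation is therefore at most that of Adaptive TSP. After identifying the demand set, we visit it by a constant-factor approximate tour. ■

### 4.2. Worst Case

The next lemma is a standard boosting argument (Freund and Schapire, 1997).

**Lemma 10** *With polynomially many calls to an $\alpha$-selector, one can construct a randomized strategy that errs with probability at most $\varepsilon$ on every target and always costs $O(\alpha\log n\log(1/\varepsilon))\cdot\mathrm{OPT}_W$.*

**Proof** Given any prior, run Algorithm 1 with error parameter $1/20$. Let $M$ be the expected total cost of its batches. Since $\mathrm{OPT}_A\le\mathrm{OPT}_W$, we have $M=O(\alpha\log n)\cdot\mathrm{OPT}_W$. Stop with an arbitrary answer before any batch that would raise the total above $20M$. By Markov's inequality, the truncated tree errs on prior mass at most $1/10$.

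Give every hypothesis weight one, and repeat the following $T=\lceil9\log n\rceil$ times. Build the truncated tree for the prior proportional to the weights, and double the weights of the hypotheses on which it errs. The final total weight is at most $n\cdot1.1^T$. On each hypothesis, therefore, at most $\log n+T\log1.1\le T/4$ of the trees err.

Run $O(\log(1/\varepsilon))$ of these trees, chosen independently and uniformly, and return the most frequent answer. Hoeffding's inequality bounds the error by $\varepsilon$. ■

## 5. Rounding a fractional cover with constraints

Theorems 1 and 3 follow from Lemma 7, Theorem 9, Lemma 10 and the next result.

**Theorem 11** *For series-parallel precedence there is an $O(1)$-selector with expected polynomial running time.*

### 5.1. The linear program

**Lemma 12** *Given a series-parallel order, one can construct in polynomial time a rooted tree $A$ with nonnegative node costs and with leaves labelled by tests, such that:*

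*(i) every batch $Y$ is contained in the set of labels of a rooted subtree of cost at most $c(Y)$;*

*(ii) from any rooted subtree one can compute a batch that contains its labels and costs no more.*

**Proof** We follow a series-parallel decomposition, which can be found in polynomial time (Valdes et al., 1982). Every root has cost zero.

For a single test $t$, take a root with one leaf of label $t$ and cost $c(t)$. For a disjoint union, hang the two trees below a new root.

If $P$ precedes $Q$, give the new root two children. The first is the root of $A_P$. The second is a node $v$ of cost $c(P)$. Below $v$, hang $A_Q$ together with a zero-cost leaf for each test of $P$.

A batch either lies inside $P$, or consists of all of $P$ and a batch of $Q$. This gives (i) by induction. For (ii), a subtree that avoids $v$ yields a batch of $P$. A subtree that contains $v$ pays for all of $P$, to which we add the batch obtained from $A_Q$. ■

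Introduce a variable $f_h(\ell)\ge0$ for every leaf $\ell$ whose label covers $h$. Let $f_h(v)$ be the sum of these variables over the leaves below $v$, and put $w(v)=\sum_hq(h)f_h(v)$. We solve
$$\min\sum_vc_vx_v\quad\text{subject to}\quad f_h(v)\le x_v\ \ \forall h,v,\qquad x_{\rm root}=1,\qquad w({\rm root})=\tfrac14.$$

By Lemma 12(i), a batch attaining $\beta(q)$ gives a feasible solution once its flows are scaled down. The optimum $z^*$ is therefore at most $\beta(q)$.

For every nonroot $v$, reset $x_v=\max_hf_h(v)$, and delete $v$ if this is zero. Now $0<w(v)\le x_v\le1$ at every node, and $x$ is nonincreasing away from the root.

### 5.2. Layering the solution

**Definition 13 (Layered cover)** *A layered cover is a finite rooted tree whose leaves are labelled by tests and whose edges are classified as* stay *or* exit *edges. It has node weights $y_s>0$. For each $h$ it has a flow $g_h$ from the root to the leaves whose labels cover $h$, and $g_h(s)$ denotes the flow through $s$. We require that $W(s)=\sum_hq(h)g_h(s)$ is positive, and define the* rank *$\mathrm{rk}(s)=\log(y_s/W(s))$. The following must hold.*

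1. *$y_{\rm root}=1$ and $W({\rm root})=1/4$.*
2. *Each child of $s$ has weight at most $y_s$, and the stay children of $s$ have total weight at most $y_s$.*
3. *$g_h(s)\le y_s$ for all $h$ and $s$.*
4. *The path from the root to $s$ has at most $\mathrm{rk}(s)-2$ exit edges.*

**Lemma 14** *There is a layered cover whose nodes are copies of nodes of $A$, respecting parents and labels, in which the copies of each node $v$ have total weight at most $8x_v$. The children of any node, with their weights and edge types, can be listed in polynomial time.*

**Proof** Put $d(v)=\max\{2,\lceil\log(x_v/w(v))\rceil\}$. Then $d({\rm root})=2$ and
$$x_v\le2^{d(v)}w(v)\le4x_v.\tag{2}$$

For a leaf $\ell$ below $v$, the *level of $\ell$ at $v$* is the minimum of $d$ on the path from $v$ to $\ell$, including both ends. Create a node $(v,j)$ whenever some leaf has level $j$ at $v$. Give it weight $2^jw(v)$, and let $g_h(v,j)$ be the sum of $f_h(\ell)$ over those leaves.

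If $u$ is the parent of $v$, the parent of $(v,j)$ is $(u,\min\{j,d(u)\})$. This edge is a stay edge if the two levels are equal, and an exit edge otherwise. We obtain a tree with root $({\rm root},2)$. The flows are conserved and condition 1 holds. Since $w$ is additive over children, the stay children of a node have total weight at most its own.

For condition 3, note that each leaf of level $j$ at $v$ lies below a node $u$ in the subtree of $v$ with $d(u)\le j$. The topmost such nodes have disjoint subtrees. Summing over them and using (2),
$$g_h(v,j)\le\sum_ux_u\le2^j\sum_uw(u)\le2^jw(v).$$

For condition 4, we have $W(v,j)\le w(v)$, so $\mathrm{rk}(v,j)\ge j$. Each exit edge increases the level, so at most $j-2$ of them lie above $(v,j)$.

The copies of $v$ have total weight at most $\sum_{j\le d(v)}2^jw(v)\le8x_v$.

It remains to bound the weights of exit children. If the edge above $(v,j)$ is an exit edge, its upper end is $(u,d(u))$. By (2), that node has weight at least $x_u\ge x_v$, while $(v,j)$ has weight at most $4x_v$. Working from the leaves upward, replace the subtree below each exit edge by four copies, each with a quarter of its weights and flows. This establishes condition 2. It preserves the ranks, the other conditions and the total weights. The copies need to be generated only when they are visited. ■

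### 5.3. The rounding

Every node $s$ of a layered cover makes the following independent random choices.

- It selects at most one stay child, choosing $s'$ with probability $y_{s'}/y_s$.
- It selects each exit child $s'$ independently with probability $y_{s'}/y_s$.

Let $R_s$ be the subtree reached from $s$ by following selections, and put $R=R_{\rm root}$. Then $\Pr[s\in R]=y_s$. A set of nodes *covers* $h$ if one of its leaf labels does. Let $Y$ be the set of labels in $R$.

**Theorem 15** *For every layered cover, $\mathbb E\,I_q(Y)\ge\kappa:=10^{-6}$.*

We turn the flow into random credits, grouped by rank. At rank about $L$, a hypothesis typically receives credit $O(L)$, and the credit is spread thinly enough over the cells to be worth $\Omega(L)$ bits per hypothesis. These two factors cancel.

**Proof** Let $r_h(s)=\Pr[R_s\text{ covers }h]$. Call $s$ *final for $h$* if it is the first node on its root path with
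$$r_h(s)\ge\frac1{10\,\mathrm{rk}(s)}.$$
All ranks are at least two, and a leaf carrying flow of $h$ has $r_h=1$. The final nodes of $h$ are therefore pairwise incomparable and intercept all of its flow.

For $L\in\{2,4,8,\dots\}$, let $F_L(h)$ consist of the final nodes with $L\le\mathrm{rk}(s)<2L$. Put
$$a_L=\sum_hq(h)\sum_{s\in F_L(h)}g_h(s),\qquad\text{so that}\qquad\sum_La_L=\tfrac14.$$

Fix $L$. For $s\in F_L(h)$ define the credit
$$Z(h,s)=\frac{g_h(s)}{y_s\,r_h(s)}\,\mathbf 1[s\in R\text{ and }R_s\text{ covers }h],$$
and let $N(h)=\sum_{s\in F_L(h)}Z(h,s)$. Then
$$\mathbb E\,Z(h,s)=g_h(s),\qquad Z(h,s)\le20L\,\frac{g_h(s)}{y_s}\le20L.\tag{3}$$

*Step 1: the second moment.* Let $s,s'\in F_L(h)$ be distinct, with lowest common ancestor $u$. If both paths leave $u$ by stay edges, then $s$ and $s'$ cannot both lie in $R$. Otherwise the two branches are independent given $u\in R$, and
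$$\mathbb E[Z(h,s)Z(h,s')]=\frac{g_h(s)g_h(s')}{y_u}.$$

Charge such a pair to a member whose path leaves $u$ by an exit edge. There are fewer than $2L$ exit edges above $s$. At each of them, the possible partners $s'$ carry total flow at most $g_h(u)\le y_u$. The ordered pairs thus contribute at most $4L\,\mathbb E N(h)$. Together with the diagonal terms, bounded by (3), this gives
$$\mathbb E\,N(h)^2\le24L\cdot\mathbb E\,N(h).\tag{4}$$

Suppose that $\sum_{L\le256}a_L\ge1/8$. Then $a_L\ge1/64$ for some $L\le256$. By (4) and Cauchy–Schwarz, $h$ is covered with probability at least $\mathbb E N(h)/(24L)$. By (1),
$$\mathbb E I_q(Y)\ge\frac{a_L}{24L}>\kappa.$$
From now on we assume that $\sum_{L\ge512}a_L\ge1/8$, and we consider only $L\ge512$.

*Step 2: clean credit.* The *anchor* of $s\in F_L(h)$ is its lowest ancestor of rank less than $L/2$. It exists because the root has rank two. Call $(h,s)$ *clean* if, for every exit edge $(u,u')$ on the path from the anchor to $s$, the set $R_u\setminus R_{u'}$ does not cover $h$.

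The random choices that determine $R_u\setminus R_{u'}$ are independent of those that determine $Z(h,s)$. This set covers $h$ with probability at most $r_h(u)$. Since $u$ is a proper ancestor of a final node, $r_h(u)<1/(10\,\mathrm{rk}(u))$. Every node of the path other than the anchor has rank at least $L/2$. Given $Z(h,s)>0$, the pair therefore fails to be clean with probability at most
$$\frac1{20}+2L\cdot\frac1{5L}<\frac12.$$

Let $N'(h)$ be the sum of $Z(h,s)$ over clean pairs, so that $\mathbb E N'(h)\ge\mathbb E N(h)/2$. Put
$$\omega(h)=\frac{N'(h)}{96L}\,\mathbf 1[N(h)\le96L]\in[0,1],\qquad m_L(C)=\sum_{h\in C}q(h)\omega(h),$$
where $C$ ranges over the cells of $Y$. By (4),
$$\mathbb E\big[N(h)\mathbf 1[N(h)>96L]\big]\le\tfrac14\,\mathbb E N(h).$$
It follows that
$$\mathbb E\sum_Cm_L(C)\ge\frac{a_L}{384L}.\tag{5}$$

*Step 3: the credit is spread over many cells.* The stay edges of $R$ partition its nodes into downward paths, which we call *chains*. Let $K$ be the number of chains that contain a node of rank less than $L/2$.

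Let $U$ be the set of nodes of rank less than $L/2$ that cannot be reached from another such node by descending stay edges. Then $K=|U\cap R|$. Nodes of $U$ on one root-to-leaf path have different numbers of exit edges above them. By condition 4, such a path contains at most $L/2$ of them. Hence
$$\mathbb E K=\sum_{u\in U}y_u\le2^{L/2}\sum_{u\in U}W(u)\le\frac L8\,2^{L/2}.\tag{6}$$

For a chain $P$ and a cell $C$, let $\nu_P(C)$ be the sum of $q(h)Z(h,s)$ over the clean pairs with $h\in C$ and anchor in $P$. Put $X=\sum_{P,C}\nu_P(C)^2$. We have $m_L(C)\le\sum_P\nu_P(C)$, and at most $K$ chains contribute to this sum. By Cauchy–Schwarz,
$$\sum_Cm_L(C)^2\le KX.\tag{7}$$

We claim that if $(h,s)$ and $(h',s')$ both contribute positively to the same $\nu_P(C)$, then $s$ and $s'$ are comparable in the tree.

Suppose not, and let $u$ be their lowest common ancestor. Both nodes lie in $R$, so one of the two paths, say the path to $s$, leaves $u$ by an exit edge $(u,u')$. If this edge were above the anchor of $s$, the whole chain $P$ would lie in the subtree of $u'$. So would $s'$, whose anchor is in $P$, contrary to the choice of $u$.

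The edge therefore lies between the anchor and $s$. By cleanness, $R_u\setminus R_{u'}$ does not cover $h$. But this set contains $R_{s'}$, which covers $h'$. Some test of $Y$ thus separates $h$ from $h'$, a contradiction. This proves the claim.

Now expand $X$, and in each product bound the credit of the upper node by (3):
$$X\le2\sum_h\sum_{s\in F_L(h)}q(h)\,20L\,\frac{g_h(s)}{y_s}\sum_{h'}\ \sum_{\substack{s'\in F_L(h')\\ s'\text{ in the subtree of }s}}q(h')Z(h',s').$$
The inner double sum has expectation at most $W(s)$, and $W(s)\le2^{-L}y_s$. Consequently
$$\mathbb E X\le40L\,2^{-L}a_L\le10L\,2^{-L}.\tag{8}$$

Let $\theta=2^{-L/4}$ and $m'_L(C)=m_L(C)\,\mathbf 1[m_L(C)\le\theta]$. Since $\sum_Cm_L(C)\le1$, inequality (7) gives
$$\sum_C\big(m_L(C)-m'_L(C)\big)\le\min\{1,KX/\theta\}\le\sqrt{KX/\theta}.$$
By Cauchy–Schwarz, (6) and (8), the right-hand side has expectation at most $2L\,2^{-L/8}$. With (5), we obtain
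$$\mathbb E\sum_CL\,m'_L(C)\ge\frac{a_L}{384}-2L^2\,2^{-L/8}.\tag{9}$$

*Step 4: adding the scales.* Consider a cell $C$ with $m'_L(C)>0$ for some $L$. Its hypotheses are covered, so $z=\log(1/q(C))\ge1$.

For $L\le8z$ we use $m'_L(C)\le q(C)$. For $L>8z$ we use $m'_L(C)\le2^{-L/4}\le q(C)\,2^{-L/8}$. Since $L$ ranges over powers of two,
$$\sum_{L\ge512}L\,m'_L(C)\le16z\,q(C)+q(C)\sum_{L\ge512}L\,2^{-L/8}\le17\,q(C)\log\frac1{q(C)}.$$

Summing over the cells and applying (9),
$$17\,\mathbb E I_q(Y)\ge\frac1{8\cdot384}-\sum_{L\ge512}2L^2\,2^{-L/8}\ge\frac1{3072}-2^{-44}>17\kappa.\qquad■$$

**Proof of Theorem 11** Sample $R$ from the layered cover of Lemma 14, generating only the selected nodes and their children. We have $\mathbb E|R|\le8\sum_vx_v\le8|A|$, so this takes expected polynomial time.

The nodes of $A$ that have a copy in $R$ form a rooted subtree. Lemma 12(ii) turns it into a batch $Y'\supseteq Y$ with $\mathbb E\,c(Y')\le8z^*$. Here $z^*>0$, because test costs are positive.

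By Theorem 15, the random variable
$$S=I_q(Y')-\frac{\kappa\,c(Y')}{16z^*}$$
has expectation at least $\kappa/2$. It never exceeds $\log n$, so $\Pr[S\ge\kappa/4]\ge\kappa/(4\log n)$.

We resample until an estimate of $S$ with additive error at most $\kappa/16$ is at least $\kappa/8$. This takes $O(\log n)$ trials in expectation. The accepted batch has $S>0$, and hence
$$c(Y')\le\frac{16}{\kappa}\,z^*\,I_q(Y')\le\frac{16}{\kappa}\,\beta(q)\,I_q(Y').\qquad■$$

The same selector works for travel on a tree. Take $A$ to be that tree, charge each vertex twice the length of its parent edge, and attach its test as a zero-cost leaf. On tree metrics, the factor $\log\log n$ can therefore be removed from Theorems 2 and 3, with expected polynomial running time.

## 6. Hardness

The lower bound combines two known results. Szyfelbein (2026, Theorem 5) considers Min-Sum Set Cover with outforest precedence, positive integer set costs and $N$ equally weighted items. He shows that it has no polynomial-time $O(\log^{1-\delta}N)$-approximation for any $\delta>0$, unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(N^{\mathrm{polylog}\,N})$. This type of hardness originates with Halperin and Krauthgamer (2003). The reduction to learning is that of Anonymous (2026).

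**Corollary 16** *Under the same assumption, neither PCACAL with outforest precedence nor Isolation on trees has a polynomial-time $O(\log^{1-\delta}n)$-approximation for the uniform prior.*

**Proof** Create two hypotheses for each item, and a test for each set $S$, keeping the costs and precedence. The test reveals the target if its item belongs to $S$, and otherwise gives a default reply.

Following the default replies in a decision tree gives a valid sequence of sets. The two hypotheses of an item are separated exactly when the item is first covered. Conversely, every covering sequence gives a decision tree. The average identification cost thus corresponds to the average covering time.

For travel, join the roots of the outforest to a new root, and let the cost of each test be the length of the edge above it. The first visits of a walk give a valid sequence with no larger covering times. Conversely, given a sequence, tour its longest prefix of cost at most $2^i$ for $i=0,1,2,\dots$. An item with covering time $T$ is then found, and the learner is back at the root, after length at most $8T$. The objectives agree up to a constant factor. ■

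For outforests, the worst-case problem is hard to approximate within $\log^{2-\delta}n$ (Anonymous, 2026; Szyfelbein and Dereniowski, 2026). Theorem 1 therefore separates the approximability of the two cost criteria by almost a full logarithmic factor.

## 7. Conclusions and Future Work

Under the uniform prior, and subject to the assumption of Section 6, the best approximation ratio for average-case learning is $\log^{1\pm o(1)}n$ with outforest precedence, with series-parallel precedence and with travel costs.

Two smaller gaps remain. We do not know whether the factor $\log\log n$ can be removed for travel in general graphs; an $O(1)$-selector would suffice. We also do not know the exact order of the ratio between $\log^{1-\delta}n$ and $\log n$ for outforests. Our results do not address the polynomial ratios for general partial orders.
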